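# An order-dependent circle criterion for odd slope-restricted nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled relative graph of a stable transfer function is determined by its Nyquist diagram, and that of a saturation is a disc. Separating the two gives the circle criterion, which ignores the order of the plant. This paper determines what a bound on the order is worth. For a stable, strictly proper scalar plant of order $n$, in feedback with an odd nonlinearity with slopes in $[0,1]$, finite non-incremental $L_2$ gain persists when the circle criterion is violated by $c/\sqrt n$. The constant $c$ is explicit in the least and greatest distances from $-1$ to the Nyquist diagram. The exponent $1/2$ is optimal for every diagram which first reaches the critical line away from the real axis, even if the nonlinearity is a saturation. Over the plants with such a diagram, Zames–Falb multipliers guarantee a margin of only $1/n$, up to a logarithm.

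## I. Introduction

The Scaled Relative Graph (SRG) of Ryu, Hannah and Yin [1] represents an operator by a set of gains and phases in the complex plane. Chaffey, Forni and Sepulchre [2] showed that the SRG of a linear time invariant system is the hyperbolic convex hull of its Nyquist diagram. They also compared two approximations of a saturation. Its describing function has values in the segment $[0,1]$, while a quadratic constraint places its SRG in the disc with that diameter. The SRG is in fact the whole disc [3], and SRG separation leads to the circle criterion and its extensions [3], [4].

In this calculus the Nyquist diagram is just a set. A plant of high order may run around the same set many times, and the SRG does not distinguish it from a plant of low order. We ask how much of the disc a plant of order $n$ can exploit. Given the diagram and a bound on the order, how far can the gain be raised beyond the circle criterion?

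Classical results give partial information. Avoiding the segment of the describing function is not enough for stability, as counterexamples to the Kalman conjecture show [5], [6]. The standard improvement on the circle criterion uses the multipliers of O'Shea and of Zames and Falb [7], [8], [9]. Together with the comparison of peak and RMS gains [10], [11], these give a margin proportional to $1/n$. In discrete time, the multiplier test is exact after a lifting to vector nonlinearities [12]. Kharitenko [13] has recently shown that there are stable Lur'e systems for which the test fails. We are not aware of an earlier determination of the margin as a function of the order.

We show that, for odd slope-restricted nonlinearities and diagrams which first reach the critical line off the real axis, the margin is $n^{-1/2+o(1)}$. The margin certified by Zames–Falb multipliers is $n^{-1+o(1)}$. The difference comes from a new family of Integral Quadratic Constraints (IQCs), obtained by comparing the level sets of the input and output of the nonlinearity. Their proof adapts the multi-frequency Calderón–Zygmund decomposition of Nazarov, Oberlin and Thiele [14], which rests on an inequality of Borwein and Erdélyi [15].

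Section II defines the margins and states the main result. Section III derives the IQCs, and Section IV turns them into a graphical stability criterion. In Section V we construct periodic orbits which show that its exponent is optimal. Section VI determines the reach of Zames–Falb multipliers.

## II. Margins beyond the circle criterion

Signals are real and scalar, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L_2(\mathbb R)$. We write $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$, and $|E|$ for the measure of a set $E$. Transfer functions are real rational and proper. They are *stable* if their poles lie in the open left half plane, and their *order* is the McMillan degree. The Nyquist diagram is the set
$$\operatorname{Nyq}(G)=\{G(j\omega)\mid\omega\in\mathbb R\cup\{\infty\}\}.$$

Let $\Phi$ be the class of odd functions $\phi:\mathbb R\to\mathbb R$ whose difference quotients lie in $[0,1]$. It contains $\operatorname{sat}(v)=\max(-1,\min(1,v))$. For stable, strictly proper $G$ and $\phi\in\Phi$, consider the loop
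$$v=r-Gw,\qquad w=\phi(v),\tag{1}$$
with all signals zero for $t<0$. It has a unique solution, which depends causally on $r$. We call the loop *stable* if it has finite $L_2$ gain from $r$ to $v$.

The circle criterion gives stability when $\min_\omega\operatorname{Re}G(j\omega)>-1$, that is, when $-1/G(j\omega)$ avoids the disc with diameter $[0,1]$. More generally, we say that $G$ *admits a Zames–Falb multiplier* if there is a real measure $\mu$ on $\mathbb R$, of total variation at most $1$, such that
$$\inf_\omega\operatorname{Re}\big[(1-\hat\mu(\omega))(1+G(j\omega))\big]>0.\tag{2}$$

Fix a stable, strictly proper $G_0$ such that
$$\min_\omega\operatorname{Re}G_0(j\omega)=-1,\qquad -1\notin\operatorname{Nyq}(G_0).\tag{A}$$
The first condition normalizes the gain at which the circle criterion fails. Without the second, the linear loop $\phi(v)=v$ is already unstable at that gain. An example is $8/(s+1)^2$, a multiple of the second order system plotted in [2].

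Let $\mathcal G_n$ be the set of stable, strictly proper $G$ of order at most $n$ with $\operatorname{Nyq}(G)=\operatorname{Nyq}(G_0)$. By [2, Thm. 1], these plants all have the same closed SRG.

**Definition 1.** The *margin* of a property is the supremum of the $\varepsilon\ge0$ such that $kG$ has the property for all $G\in\mathcal G_n$ and $0\le k<1+\varepsilon$. We write

1. $\varepsilon_{\rm sat}(n)$ for the margin of stability with $\phi=\operatorname{sat}$;
2. $\varepsilon_\Phi(n)$ for the margin of stability with every $\phi\in\Phi$;
3. $\varepsilon_{\rm ZF}(n)$ for the margin of admitting a Zames–Falb multiplier.

**Theorem 1.** *Assume (A), and let $0<\gamma<1/2$. There are $c,C>0$, depending only on $G_0$, such that for all sufficiently large $n$,*
$$\frac c{\sqrt n}\le\varepsilon_\Phi(n)\le\varepsilon_{\rm sat}(n)\le\frac1{n^\gamma},\qquad\frac cn\le\varepsilon_{\rm ZF}(n)\le\frac{C\log n}n.$$

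These are worst cases over $\mathcal G_n$. A particular plant may have a much larger margin. The four bounds are proved in Sections IV–VI.

## III. Quadratic constraints of bounded order

Let $w=\phi(v)$ and $d=v-w$, with $\phi\in\Phi$. The Zames–Falb inequality says that $|\langle Sd,w\rangle|$ is at most $\langle d,w\rangle$ times the total variation of the impulse response of $S$. For stable $S$ of order $n$, this total variation is at most
$$(2n+1)\|S\|_\infty;\tag{3}$$
see [10] and, for continuous time, [11, Ch. 4]. In this section we replace $n$ by $\sqrt n$, at the price of a small multiple of $\|d\|\|w\|$.

### A. The weak $L_1$ gain of a transfer function

The following argument is modelled on [14]; see also [16]. The pure frequencies used there are replaced by the modes of $S$.

**Lemma 1.** *Let $S$ be stable, of order at most $n$, where $n\ge1$, with $\|S\|_\infty\le1$. For $f\in L_1\cap L_2$ and $\lambda>0$,*
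$$|\{|Sf|>\lambda\}|\le12\sqrt n\,\|f\|_1/\lambda.$$
*The adjoint of $S$ satisfies the same bound.*

*Proof.* Let $(A,B,C,D)$ be a minimal realization, and let $V$ be the span of the entries of $t\mapsto e^{-At}B$. This space is translation invariant and has dimension at most $n$. For a bounded open interval $J$, we claim that
$$g(t)^2\le\frac n{\operatorname{dist}(t,\partial J)}\int_Jg^2\qquad(g\in V,\ t\in J).\tag{4}$$
The argument is that of [15]. Put $\ell=\operatorname{dist}(t,\partial J)$, and take an orthonormal basis $(g_i)$ of $V$ in $L_2(0,\ell)$. At some $x\in(0,\ell)$ we have $\sum_i g_i(x)^2\le n/\ell$. Expand the translate $g(\cdot+t-x)$ in this basis and apply the Cauchy–Schwarz inequality at $x$. Since $(t-x,t-x+\ell)\subseteq J$, this gives (4).

For $\alpha>0$, let $\Omega$ be the open set on which the uncentred maximal function of $f$ exceeds $\alpha$. Then $|\Omega|\le2\|f\|_1/\alpha$, and $|f|\le\alpha$ almost everywhere outside $\Omega$. Let $J=(a,b)$ be a component of $\Omega$. Its endpoints are not in $\Omega$, so
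$$\int_a^{a+x}|f|\le\alpha x,\qquad\int_{b-x}^b|f|\le\alpha x\qquad(x>0).$$
As $x^{-1/2}$ is decreasing, it follows that
$$\int_J\frac{|f(t)|\,dt}{\operatorname{dist}(t,\partial J)^{1/2}}\le2\alpha\int_0^{|J|/2}\frac{dx}{\sqrt x}=\alpha\sqrt{8|J|}.$$
Let $g_J$ be the orthogonal projection of $f$ onto $V$ in $L_2(J)$. Since $\|g_J\|^2=\int_Jfg_J$, inequality (4) gives $\|g_J\|^2\le8n\alpha^2|J|$.

Set $g=g_J$ on each $J$, and $g=f$ outside $\Omega$. Then
$$\|g\|^2\le\alpha\|f\|_1+8n\alpha^2|\Omega|\le17n\alpha\|f\|_1.$$
The input $(f-g)1_J$ is orthogonal to $V$, so it returns the state to zero at the end of $J$. Its output therefore vanishes outside $J$. Summing over $J$ in $L_2$ shows that $Sf=Sg$ almost everywhere outside $\Omega$. Hence
$$|\{|Sf|>\lambda\}|\le|\Omega|+\frac{\|g\|^2}{\lambda^2}\le\Big(\frac2\alpha+\frac{17n\alpha}{\lambda^2}\Big)\|f\|_1.$$
Take $\alpha=\lambda/(3\sqrt n)$. The adjoint is $S$ conjugated by time reversal, so it obeys the same bound. ∎

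### B. Constraints on an odd nonlinearity

**Proposition 1.** *Let $S$ be as in Lemma 1. Let $\phi\in\Phi$, $v\in L_2$, $w=\phi(v)$ and $d=v-w$. For every $\Lambda\ge1$,*
$$|\langle Sd,w\rangle|\le(1+12\log\Lambda)\sqrt n\,\langle d,w\rangle+\frac{48}{\sqrt\Lambda}\|d\|\|w\|.\tag{5}$$

Bounding $\|d\|\|w\|$ by a weighted sum of squares turns (5) into a dynamic IQC in the sense of [17].

*Proof.* Both sides are continuous in $v\in L_2$, so we may take $v$ bounded, with bounded support. A star denotes the decreasing rearrangement of the absolute value.

First let $|f|\le1_E$ and $|g|\le1_F$, where $0<a=|E|\le b=|F|<\infty$. We have $\|Sf\|\le\sqrt a$, and Lemma 1 gives $(Sf)^*(x)\le12\sqrt n\,a/x$. Using the first estimate on $(0,na)$ and the second beyond it,
$$|\langle Sf,g\rangle|\le\int_0^b(Sf)^*\le\sqrt n\,a\Big(1+12\log_+\frac b{na}\Big).$$
If $b<a$, use the adjoint. Put $N=\Lambda n$ and $\psi(a,b)=a\log_+(b/(Na))$, with $\psi(0,b)=0$. In all cases,
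$$|\langle Sf,g\rangle|\le(1+12\log\Lambda)\sqrt n\min(a,b)+12\sqrt n\,\big(\psi(a,b)+\psi(b,a)\big).\tag{6}$$

Now let $E_s=\{|d|>s\}$ and $F_t=\{|w|>t\}$. Both $d$ and $w$ are odd, nondecreasing functions of $v$. Thus one of $E_s,F_t$ always contains the other, and
$$d=\int_0^\infty\operatorname{sgn}(v)1_{E_s}\,ds,\qquad w=\int_0^\infty\operatorname{sgn}(v)1_{F_t}\,dt.$$
In particular,
$$\iint\min(|E_s|,|F_t|)\,ds\,dt=\langle d,w\rangle.$$
Since $\psi(a,b)\le\int_0^b\min(a,x/N)\,dx/x$, Hardy's inequality gives
$$\iint\psi(|E_s|,|F_t|)\,ds\,dt\le\int_0^\infty\frac{w^*(x)}x\int_0^{x/N}d^*(y)\,dy\,dx\le\frac2{\sqrt N}\|d\|\|w\|.$$
The same holds with the arguments of $\psi$ exchanged. Integrating (6) over $s$ and $t$ proves (5). ∎

## IV. A circle criterion for plants of order $n$

**Theorem 2.** *Let $G$ be stable and strictly proper, of order at most $n$, where $n\ge1$. Suppose that $\operatorname{Nyq}(G)$ lies in the region*
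$$\rho\le|1+z|\le\kappa\rho,\qquad\operatorname{Re}z\ge-1-\frac\rho{50\sqrt n\,\log(96\kappa)},\tag{7}$$
*where $\rho>0$ and $\kappa\ge1$. Then (1) is stable for every $\phi\in\Phi$, with a gain bound depending only on $n$, $\rho$ and $\kappa$.*

The boundaries in (7) are circles centred on the real axis and a vertical line. The upper half of the region is therefore hyperbolically convex, and the condition may equally be checked on the SRG of $G$.

*Proof.* Write the last bound in (7) as $-1-\varepsilon$. Since $\varepsilon<\rho$, the region misses $(-\infty,-1]$. By the Nyquist criterion, $S=1/(1+G)$ is stable. It has order at most $n$, and $\|S\|_\infty\le1/\rho$.

Consider first a solution of (1) with $r,v\in L_2$. Then $d=v-w=r-(1+G)w$, so
$$w=Sr-Sd,\qquad\|d\|\le\|r\|+\kappa\rho\|w\|,\qquad\langle d,w\rangle\le\|r\|\|w\|+\varepsilon\|w\|^2.$$
Apply (5) to $\rho S$ with $\Lambda=(96\kappa)^2$, and put $L=(1+24\log(96\kappa))\sqrt n$. We obtain
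$$\rho\|w\|^2\le\|r\|\|w\|+L\langle d,w\rangle+\frac{\|d\|\|w\|}{2\kappa}\le\Big(L+\frac32\Big)\|r\|\|w\|+\Big(L\varepsilon+\frac\rho2\Big)\|w\|^2.$$
As $\log96>4$, we have $L\varepsilon\le0.485\rho$. This bounds $\|w\|$ by a multiple of $\|r\|$. Hence $\|v\|\le\Gamma\|r\|$, with $\Gamma$ depending only on $n,\rho,\kappa$.

It remains to show that $r\in L_2$ implies $v\in L_2$. We use the homotopy of [17]. The implication holds for the nonlinearity $0$. Suppose it holds for $\tau\phi$, and let $v$ solve the loop with $\tau'\phi$, where $\tau,\tau'\in[0,1]$. Then $v$ also solves the loop with $\tau\phi\in\Phi$ and input $r-(\tau'-\tau)G\phi(v)$. By causality, for every $T$,
$$\|v\|_{L_2(0,T)}\le\Gamma\|r\|+\Gamma|\tau'-\tau|\,\|G\|_\infty\|v\|_{L_2(0,T)}.$$
So the implication holds for $\tau'\phi$ whenever $\Gamma|\tau'-\tau|\|G\|_\infty<1$. Finitely many steps reach $\tau=1$. ∎

Under (A), compactness gives $\varepsilon_0>0$ such that the sets $k\operatorname{Nyq}(G_0)$, for $0\le k\le1+\varepsilon_0$, stay a positive distance from $(-\infty,-1]$. One pair $\rho,\kappa$ then serves for all these $k$. Theorem 2 gives $\varepsilon_\Phi(n)\ge c/\sqrt n$.

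## V. Oscillations at the critical order

Theorem 2 shows that an oscillation at gain $1+\varepsilon$ requires an order of at least $c\varepsilon^{-2}$. We now show that little more is needed.

**Theorem 3.** *Assume (A), and let $\beta>2$. For every sufficiently small $\varepsilon>0$, there is $G\in\mathcal G_n$, with $n\le\varepsilon^{-\beta}$, such that*
$$v=-(1+\varepsilon)G\operatorname{sat}(v)$$
*has a nonconstant periodic solution on $\mathbb R$.*

The solution will be a train of tall, widely separated pulses. We first design a pulse which is reproduced by averaged values of the closed loop frequency response. Assigning actual points of the diagram to the harmonics at random then creates only a small error, which a fixed point argument absorbs. Fixed point methods for harmonic balance go back to [18].

### A. Plants with a given Nyquist diagram

Let $n_0$ be the order of $G_0$, and put $G_1(s)=G_0(1/s)$. Then $G_1$ is stable, has the same order and Nyquist diagram, and satisfies $G_1(0)=0$. By (A), there are $x_0>0$ and real $y\ne0$ with
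$$G_1(\pm jx_0)=-1\pm jy.\tag{8}$$
We use the classical lossless frequency transformations.

**Lemma 2.** *Let*
$$Y(s)=\sum_{l=1}^N\frac{2a_ls}{s^2+\theta_l^2},$$
*where $\theta_l>0$ and the $a_l\ge0$ are not all zero. Then $G_1\circ Y\in\mathcal G_{2Nn_0}$.*

*Proof.* Each summand equals $a_l/(s-j\theta_l)+a_l/(s+j\theta_l)$. Thus $Y$ maps each of the open left and right half planes, and the extended imaginary axis, into itself. A nonconstant rational function is onto the Riemann sphere, so the axis is mapped onto itself. Hence $G_1\circ Y$ is stable and has the required diagram. Its order is at most $2Nn_0$, and it vanishes at infinity because $Y(\infty)=0$. ∎

Put $k=1+\varepsilon$, with $\varepsilon$ small, and
$$q(x)=\frac{kG_1(jx)}{1+kG_1(jx)}.$$
This function is bounded and Lipschitz on $\mathbb R$, uniformly in $\varepsilon$. It satisfies $q(0)=0$ and
$$q(\pm x_0)=1+\frac{\varepsilon\pm jky}{\varepsilon^2+k^2y^2}.$$
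Let $\Delta$ be the closed triangle with vertices $0$, $q(x_0)$ and $q(-x_0)$. There is $a>0$, independent of $\varepsilon$, such that
$$\Delta\supseteq\{\tau\in\mathbb C\mid|\operatorname{Im}\tau|\le a\operatorname{Re}\tau,\ \operatorname{Re}\tau\le1+a\varepsilon\}.\tag{9}$$

### B. The pulse

Fix an integer $p\ge6$ with $p\equiv2\pmod4$, and define $\delta$ by $\varepsilon=\delta^{p-1}$. Constants in this subsection and the next depend only on $G_0$ and $p$. Let
$$u(t)=e^{-\delta t}E(t),\qquad E(t)=\begin{cases}e^t,&t\le0,\\ \sum_{i=0}^pt^i/i!,&t\ge0.\end{cases}$$
Direct integration gives
$$\hat u(\omega)=\frac1{\sigma^{p+1}(1-\sigma)},\qquad\sigma=\delta+j\omega.\tag{10}$$
Put $w_0=\operatorname{sat}(u)$ and $d_0=u-w_0$.

**Lemma 3.** *Let $\varepsilon$ be sufficiently small. If $|\omega|\le1/\delta$ and $D\in\mathbb C$ satisfies $|D-\hat d_0(\omega)|\le\delta^3$, then $D\ne0$ and $\hat u(\omega)/D\in\Delta$.*

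*Proof.* For $t>0$, the logarithmic derivative $u'/u=1-\delta-t^p/(p!E(t))$ decreases from $1-\delta$ to $-\delta$. Thus $u>1$ exactly on an interval $(0,t_1)$. Evaluating $u$ at the two bounds below shows that, for small $\delta$,
$$\delta^{-1}\le t_1\le(p+1)\delta^{-1}\log(1/\delta).$$
For $t\ge t_1$, we have $E(t)/E(t_1)\le(t/t_1)^p$, $E'\le p\delta E$ and $E''\le p^2\delta^2E$. Therefore
$$u(t)\le(1+\delta(t-t_1))^pe^{-\delta(t-t_1)},\qquad|u'|\le C\delta u,\qquad|u''|\le C\delta^2u.$$
It follows that $\|w_0\|_1\le C\delta^{-1}\log(1/\delta)$. Transforming $w_0'$, and integrating by parts once on $(t_1,\infty)$, also gives
$$j\omega\hat w_0(\omega)=\frac{1-\delta}{1-\sigma}+O(\delta/|\omega|).\tag{11}$$

Write $D=\hat d_0(\omega)+\eta$. Then $D=\hat u(\omega)(1-z)$, where
$$z=\sigma^{p+1}(1-\sigma)(\hat w_0(\omega)-\eta).$$
Let $R\ge1$. For $R\delta\le|\omega|\le1/\delta$, equation (11) and $|\eta|\le\delta^3$ give
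$$z=\frac{\sigma^{p+1}}{j\omega}\big(1+O(R^{-1}+\delta)\big)=-\omega^p\big(1+O(R^{-1}+\delta)\big),$$
with constants independent of $R$. Fix $R$ large and take $\delta$ small. Then $-z$ lies in the sector $|\operatorname{Im}\tau|\le a\operatorname{Re}\tau$. So does $1/(1-z)$, and its modulus is at most $1$. By (9), it lies in $\Delta$.

For $|\omega|\le R\delta$, the bound on $\|w_0\|_1$ gives $|z|\le C\delta^p\log(1/\delta)=o(\varepsilon)$. Again (9) applies to $1/(1-z)$. ∎

### C. Assigning points to harmonics

Set
$$T=\delta^{-2p-24},\qquad\omega_l=2\pi l/T,\qquad N=\lfloor T/(2\pi\delta)\rfloor.$$
Let $u_T(t)=\sum_{i\in\mathbb Z}u(t+iT)$. Its Fourier coefficients are $\hat u(\omega_l)/T$. Let $\mathcal B$ be the set of real, continuous, $T$-periodic $v$ with $\|v-u_T\|_\infty\le\delta^6$. For $v\in\mathcal B$, put
$$d_v=(v-\operatorname{sat}v)1_{[-T/2,T/2]},\qquad D_l(v)=\hat d_v(\omega_l).$$

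For small $\delta$ we have $u(t)\le e^{-\delta|t|/2}$ when $|t|\ge\delta^{-2}$. Hence $|v-u|\le2\delta^6$ on $[-T/2,T/2]$, and
$$\operatorname{supp}d_v\subseteq[-\delta^{-2},\delta^{-2}],\qquad\|d_v-d_0\|_1\le\delta^3,\qquad|D_l(v)|\le3\delta^{-p-1}.\tag{12}$$
The last bound uses $\|d_0\|_1\le\hat u(0)$. By Lemma 3, $\hat u(\omega_l)/D_l(v)\in\Delta$ for $1\le l\le N$.

**Lemma 4.** *For sufficiently small $\varepsilon$, there are continuous functions $x_1,\dots,x_N:\mathcal B\to[-x_0,x_0]$ such that*
$$\Psi_0(v)(t)=\frac2T\operatorname{Re}\sum_{l=1}^Nq(x_l(v))D_l(v)e^{j\omega_lt}$$
*satisfies $\|\Psi_0(v)-u_T\|_\infty\le\delta^6/2$ for every $v\in\mathcal B$.*

*Proof.* Write $\tau\in\Delta$ as $\pi_+(\tau)q(x_0)+\pi_-(\tau)q(-x_0)$. The weights are nonnegative, have sum at most $1$, and are Lipschitz in $\tau$, uniformly in $\varepsilon$. Put $\chi(s)=\min(1,\max(0,Ts))$ and
$$X(\tau,U)=x_0\big[\chi(\pi_+(\tau)-U)-\chi(U-1+\pi_-(\tau))\big],\qquad U\in[0,1].$$
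Outside a set of $U$ of measure $2/T$, this agrees with the step function equal to $x_0$ on $[0,\pi_+)$, to $-x_0$ on $(1-\pi_-,1]$, and to $0$ between. For uniformly distributed $U$, therefore,
$$\mathbb E\,q(X(\tau,U))=\tau+O(1/T).$$

Take independent uniform $U_1,\dots,U_N$, and set $x_l(v)=X(\hat u(\omega_l)/D_l(v),U_l)$. By (10), the harmonics of $u_T$ with $|l|>N$ contribute $O(\delta^{p+1})$, and its mean is $O(\delta^{-p-1}/T)$. With (12), this gives
$$\|\mathbb E\Psi_0(v)-u_T\|_\infty\le C(\delta^{p+1}+\delta^{-p-2}/T)\le C\delta^7.\tag{13}$$
For fixed $v$ and $t$, the summands of $\Psi_0(v)(t)$ are independent and bounded by $C\delta^{-p-1}/T$. The squares of these bounds sum to at most $C\delta^{21}$. Hoeffding's inequality gives
$$\mathbb P\big(|\Psi_0(v)(t)-\mathbb E\Psi_0(v)(t)|>\delta^7\big)\le2\exp(-c\delta^{-7}).\tag{14}$$

We make this estimate uniform by a finite net. Let $M=\delta^{-3}$ and $J=\lceil10M\rceil$, and consider the moments
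$$\int(\delta^2t)^id_v(t)\,dt,\qquad0\le i<J.$$
By (12), each ranges over an interval of length at most $1$. For $l\le N$ and $|t|\le\delta^{-2}$ we have $|\omega_lt|\le M$, so the first $J$ Taylor terms approximate $e^{-j\omega_lt}$ within $M^J/J!\le e^{-M}$. If the moments of $v$ and $v'$ agree within $e^{-2M}$, it follows that
$$\max_{l\le N}|D_l(v)-D_l(v')|\le2e^{-M}.$$
Choose one $v$ from each occupied cell of a grid of side $e^{-2M}$ in the moments, and a grid of spacing at most $e^{-M}$ in $t\in[0,T]$. There are at most $\exp(C\delta^{-6})$ resulting pairs $(v,t)$. By (14), some realization of the $U_l$ has deviation at most $\delta^7$ at all of them.

On the disc of Lemma 3, the map $D\mapsto q(X(\hat u(\omega_l)/D,U))D$ is $CT$-Lipschitz, uniformly in $U$. The time derivative of $\Psi_0(v)$ is bounded by a power of $1/\delta$. Passing from the net to an arbitrary $(v,t)$ thus changes $\Psi_0$ and its expectation by at most $\delta^{-C}e^{-M}=o(\delta^7)$. Together with (13), this proves the lemma. ∎

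### D. Closing the loop

*Proof of Theorem 3.* Fix a small $\varepsilon$ and the functions $x_l$ of Lemma 4, and put $x_l=0$ for $l>N$. For $0<h<\pi/T$ and $v\in\mathcal B$, define
$$Y_{h,v}(s)=\sum_{l=1}^N\frac{2h|x_l(v)|\,s}{s^2+(\omega_l+h\operatorname{sgn}x_l(v))^2},$$
omitting terms with $x_l(v)=0$. At $s=j\omega_l$, the $l$th term equals $jx_l/(1+h\operatorname{sgn}(x_l)/(2\omega_l))$. At any other positive harmonic $\omega_m$, its modulus is at most $4hx_0/|\omega_m-\omega_l|$. Hence $Y_{h,v}(j\omega_m)$ is continuous in $v$, and
$$Y_{h,v}(j\omega_m)=jx_m(v)+O(h/m),\qquad m\ge1.\tag{15}$$
The constant here may depend on $\varepsilon$, but not on $h$, $v$ or $m$. Define
$$\Psi_h(v)(t)=\frac2T\operatorname{Re}\sum_{m\ge1}q\big(-jY_{h,v}(j\omega_m)\big)D_m(v)e^{j\omega_mt}.$$

By Parseval's theorem, $\sum_m|D_m(v)|^2$ is bounded on $\mathcal B$. Since $q$ is Lipschitz and $q(0)=0$, (15) and the Cauchy–Schwarz inequality show that the series converges uniformly in $(v,t)$, and that $\|\Psi_h(v)-\Psi_0(v)\|_\infty=O(h)$. Thus $\Psi_h$ is continuous, has relatively compact range, and maps $\mathcal B$ into itself for small $h$. Schauder's theorem gives a fixed point $v$. It is nonconstant because it is close to $u_T$. In particular, $Y_{h,v}\not\equiv0$.

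By Lemma 2, $G=G_1\circ Y_{h,v}$ belongs to $\mathcal G_{2Nn_0}$. Let $v_m$ and $w_m$ be the Fourier coefficients of $v$ and $\operatorname{sat}v$. The fixed point equation says
$$v_m=\frac{kG(j\omega_m)}{1+kG(j\omega_m)}(v_m-w_m).$$
This includes $m=0$, because $v_0=0$ and $G(0)=0$. Hence $v_m=-kG(j\omega_m)w_m$ for all $m$, as required. Finally,
$$2Nn_0\le n_0\,\varepsilon^{-(2p+25)/(p-1)}.$$
Choosing $p$ at the outset with $(2p+25)/(p-1)<\beta$ completes the proof. ∎

Such a periodic solution rules out stability of (1). Indeed, $v1_{t\ge0}$ is the response to the input $-1_{t\ge0}\,kG(\operatorname{sat}(v)1_{t<0})$, which decays exponentially. Taking $\beta=1/\gamma$ and $\varepsilon=n^{-\gamma}$ gives $\varepsilon_{\rm sat}(n)\le n^{-\gamma}$ for large $n$.

## VI. Comparison with Zames–Falb multipliers

The lower bound on $\varepsilon_{\rm ZF}(n)$ follows from (3). For $k<1$, take $\mu=0$. For $G\in\mathcal G_n$ and $1\le k\le1+\varepsilon_0$, the function $K=kG/(1+kG)$ is stable, with $\|K\|_\infty$ bounded in terms of $G_0$. We may therefore take $\hat\mu(\omega)=\alpha K(j\omega)$ with $\alpha=c/n$. Since
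$$(1-\alpha K)(1+kG)=1+(1-\alpha)kG,$$
condition (2) holds when $(1-\alpha)k<1$. Thus $\varepsilon_{\rm ZF}(n)\ge c/n$. No other choice of multiplier improves this by more than a logarithm.

**Proposition 2.** *Assume (A). For every sufficiently small $\varepsilon>0$, there is $G\in\mathcal G_n$, with $n\le C\varepsilon^{-1}\log(1/\varepsilon)$, such that $(1+\varepsilon)G$ admits no Zames–Falb multiplier. The constant $C$ depends only on $G_0$.*

*Proof.* We use the standard dual obstruction; compare [12], [19]. Put $k=1+\varepsilon$ and $H(\omega)=1+kG(j\omega)$. It suffices to find a probability measure $\lambda$ on frequencies for which
$$R(t)=-\int\operatorname{Re}\big[H(\omega)e^{-j\omega t}\big]d\lambda(\omega)$$
satisfies $|R(t)|\le R(0)$ for all $t$. For then
$$\int\operatorname{Re}[(1-\hat\mu)H]\,d\lambda=-R(0)+\int R\,d\mu\le0$$
for every admissible $\mu$, which contradicts (2).

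*The plant.* Let $m=\lceil A\varepsilon^{-1}\log(1/\varepsilon)\rceil$, where $A\ge1$ is a constant chosen below. Take $\theta_1,\dots,\theta_m$ independent and uniform on $[1/2,1]$. For $|t|\ge1$,
$$\mathbb E\cos^2(\theta_lt)\le\frac12+\frac12\Big|\frac{\sin(t/2)}{t/2}\Big|,$$
so $\mathbb E|\cos\theta_lt|\le1-3b$ for an absolute constant $b>0$. By Hoeffding's inequality, the average over $l$ of $|\cos\theta_lt|$ exceeds $1-2b$ with probability at most $e^{-2b^2m}$. This average is $1$-Lipschitz in $t$. A union bound on a grid of spacing $b$ shows that, with probability tending to $1$ as $m\to\infty$,
$$\frac1m\sum_l|\cos\theta_lt|\le1-b\qquad(1\le|t|\le e^{b^2m}).\tag{16}$$
With probability tending to $1$, the $\theta_l$ are also at least $m^{-3}$ apart. Fix such a choice, and put
$$\nu_l=e^{-b^2(m+l)/3},\qquad Y(s)=\sum_{l=1}^m\frac{2\nu_ls}{s^2+\theta_l^2},\qquad G=G_1\circ Y.$$
By Lemma 2, $G\in\mathcal G_{2mn_0}$.

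*The measure.* Choose independently an index $l$ uniformly, a number $\xi$ uniformly in $[1/x_0,1/x_0+\varepsilon^2]$, and a sign $\zeta=\pm1$. Let $\lambda$ be the law of $\omega=\theta_l-\zeta\nu_l\xi$. At these frequencies,
$$Y(j\omega)=j\zeta/\xi+O(m^4e^{-b^2m/3})=j\zeta x_0+O(\varepsilon^2).$$
By (8),
$$H(\omega)=-\varepsilon+j\zeta ky+O(\varepsilon^2).\tag{17}$$
The conditional means of $\omega\operatorname{Im}H$, given $\zeta=\pm1$, are $\pm ky\,m^{-1}\sum_l\theta_l+O(\varepsilon^2)$. We can therefore give the two signs probabilities $1/2+O(\varepsilon^2)$ such that
$$\int\omega\operatorname{Im}H\,d\lambda=0.\tag{18}$$

*Large times.* Averaging (17) over the sign gives, uniformly in $t$,
$$R(t)=\frac1m\sum_l\cos(\theta_lt)\Big[\varepsilon\,\mathbb E\cos(\nu_l\xi t)+ky\,\mathbb E\sin(\nu_l\xi t)\Big]+O(\varepsilon^2),$$
where the expectations are over $\xi$. In particular, $R(0)=\varepsilon+O(\varepsilon^2)$. For real $x\ne0$,
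$$|\mathbb Ee^{jx\xi}|\le\frac2{\varepsilon^2|x|},\qquad|\mathbb E\sin x\xi|\le\min\Big(C|x|,\,1,\,\frac2{\varepsilon^2|x|}\Big).$$
The $\nu_l$ form a geometric sequence with a fixed ratio, so $\sum_l|\mathbb E\sin(\nu_l\xi t)|\le C\log(1/\varepsilon)$ for all $t$. The sine terms thus contribute at most $C\varepsilon/A$ to $|R(t)|$.

By (16), the cosine terms contribute at most $(1-b)\varepsilon$ for $1\le|t|\le e^{b^2m}$. For larger $|t|$, every $\nu_l|t|$ exceeds $e^{b^2m/3}$, and they contribute $o(\varepsilon)$. Choose $A$ so that $C/A\le b/2$. For small $\varepsilon$, we obtain $|R(t)|\le R(0)$ whenever $|t|\ge1$.

*Small times.* Write
$$R(t)=\int(-\operatorname{Re}H)\cos\omega t\,d\lambda-Q(t),\qquad Q(t)=\int\operatorname{Im}H\,\sin\omega t\,d\lambda.$$
We have $Q(0)=0$, and $Q'(0)=0$ by (18). For $|t|\le1$, the contributions of the two signs to $Q''(t)$ cancel up to $O(\varepsilon^2)$, by (17) and $\nu_l=o(\varepsilon^2)$. Hence $|Q(t)|\le C\varepsilon^2t^2$. On the support of $\lambda$ we have $-\operatorname{Re}H\ge\varepsilon/2$ and $0.4\le\omega\le1.1$. Therefore
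$$|R(t)|\le R(0)-c\varepsilon t^2+C\varepsilon^2t^2\le R(0)\qquad(|t|\le1).\qquad∎$$

Taking $\varepsilon$ to be a sufficiently large multiple of $(\log n)/n$ gives the last bound of Theorem 1. By (18), adding a Popov term to the multiplier does not remove the obstruction.

**Corollary 1.** *Assume (A). For all sufficiently large $n$, there are $G\in\mathcal G_n$ and $k>1$ such that $kG$ satisfies the criterion of Theorem 2 but admits no Zames–Falb multiplier.*

*Proof.* Use the plant just constructed, with $k-1=C(\log n)/n=o(n^{-1/2})$. ∎

## VII. Conclusions

A bound on the order of the plant lets its SRG certify more than the circle criterion does. Under (A), the extra gain available with an odd slope-restricted nonlinearity is $n^{-1/2+o(1)}$, and the saturation already attains this exponent. Zames–Falb multipliers guarantee only $n^{-1+o(1)}$. The constants have not been optimized, and Theorem 2 overtakes the elementary multiplier of Section VI only at very large orders.

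Three questions remain. The first is whether the factor $n^{o(1)}$ can be removed. The second concerns nonlinearities which are not odd, for which the level sets in Proposition 1 need not be nested. The third is the corresponding margin for incremental stability, which Theorem 3 bounds from above but Theorem 2 does not address.

## References

[1] E. K. Ryu, R. Hannah and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[2] T. Chaffey, F. Forni and R. Sepulchre, "Scaled relative graphs for system analysis," *IEEE Conf. Decision and Control*, 2021. arXiv:2103.13971.

[3] T. Chaffey, F. Forni and R. Sepulchre, "Graphical nonlinear system analysis," arXiv:2107.11272.

[4] J. P. J. Krebbekx, R. Tóth and A. Das, "On the Nyquist criterion and the scaled relative graph for SISO systems: a generalized circle criterion," arXiv:2507.15564.

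[5] R. E. Fitts, "Two counterexamples to Aizerman's conjecture," *IEEE Trans. Automat. Control*, vol. 11, 1966.

[6] J. Bernat and J. Llibre, "Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3," *Dynam. Contin. Discrete Impuls. Systems*, vol. 2, 1996.

[7] R. P. O'Shea, "An improved frequency time domain stability criterion for autonomous continuous systems," *IEEE Trans. Automat. Control*, vol. 12, 1967.

[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[9] J. Carrasco, M. C. Turner and W. P. Heath, "Zames–Falb multipliers for absolute stability: from O'Shea's contribution to convex searches," *Eur. J. Control*, vol. 28, 2016.

[10] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, vol. 9, 1987.

[11] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

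[12] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992.

[13] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails," arXiv:2607.23599.

[14] F. Nazarov, R. Oberlin and C. Thiele, "A Calderón Zygmund decomposition for multiple frequencies and an application to an extension of a lemma of Bourgain," arXiv:0912.3010.

[15] P. Borwein and T. Erdélyi, "Nikolskii-type inequalities for shift invariant function spaces," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

[16] F. Bernicot, "Multi-frequency Calderón–Zygmund analysis and connexion to Bochner–Riesz multipliers," arXiv:1211.5218.

[17] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[18] A. R. Bergen and R. L. Franks, "Justification of the describing function method," *SIAM J. Control*, vol. 9, 1971.

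[19] J. Zhang, J. Carrasco and W. P. Heath, "Duality bounds for discrete-time Zames–Falb multipliers," *IEEE Trans. Automat. Control*, vol. 67, 2022.
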